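# Minimax-Optimal Improper Learning for Distributionally Robust Offline Contextual Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A log of continuous prices almost never contains the exact price that a new policy would charge, so offline methods smooth over nearby prices. For Kullback–Leibler (KL) robust pricing with $s$-smooth valuation noise, Xu et al. (2026) obtain regret $\tilde O(T^{-s/(2s+1)})$ in this way, for $s=1,2$. We show that this exponent is optimal for learners that must return a member of the benchmark class. We then determine how far it improves when the learner may return any deterministic policy. Suppose that mean valuations vary continuously across buyers and are estimated accurately enough. For small radii, the minimax regret against classes of moderate pseudo-dimension $d$ is, up to logarithms,
$$(d/T)^{\beta},\qquad \beta=\max\Big\{\frac{s}{s+2},\ 1-\frac1s\Big\},\qquad s\ge1 .$$
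Thus $T^{-2/5}$ becomes $T^{-1/2}$ at $s=2$, and smoother noise gives faster rates, with no margin or unimodality condition. For general radii the bound gains a term $T^{-1/2}$, which can be unavoidable even for analytic noise. The learner pools the markups of two policies and sorts them across buyers. The revenue gained by sorting offsets the error in comparing the policies.

## 1 Introduction

Off-policy learning uses $T$ logged decisions to compete with the best policy in a class $\Pi$. With finitely many actions, the worst-case regret is of order $T^{-1/2}$, with or without KL robustness (Kitagawa & Tetenov, 2018; Athey & Wager, 2021; Kallus et al., 2022; Si et al., 2023). With continuous actions, kernel methods give $T^{-s/(2s+1)}$ (Ai et al., 2026). Xu et al. (2026) extend this rate to robust pricing, where a buyer's valuation is $f(X)+Z$ and the noise $Z$ is independent of the context $X$.

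This is also the rate for estimating demand at a single price, so it may appear unavoidable. It is indeed unavoidable for a *proper* learner, which must choose from $\Pi$. However, a seller who cannot tell which of two policies is better may still be able to construct a third that does as well as both. We show that the additive valuation model permits such a construction for every pair of policies. Our contributions are as follows, and Table 1 compares them with earlier results.

**Improper Policy Learning.** We give a learner whose output is a deterministic policy and whose regret is $\tilde O((d/T)^\beta)$ for small radii, plus nuisance terms (Section 3). The guarantee holds for every class of pseudo-dimension $d$ with interior prices. At $s=2$ it gives $\tilde O(\sqrt{d/T})$ as soon as $f$ is estimated at rate $T^{-1/4}$.

**Matching Lower Bounds.** No learner improves on $(d/T)^\beta$, and no proper learner improves on $T^{-s/(2s+1)}$, even when $f$ is known (Section 4). The two exponents agree only at $s=1$.

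**A Statistical Cost of Robustness.** For general radii we obtain $\tilde O((d/T)^\beta+T^{-1/2})$ and construct markets in which the second term is necessary. When $s>2$, the minimax exponent in one fixed model therefore drops from $1-1/s$ to $1/2$ as the radius grows.

*Table 1. Regret for fixed policy complexity, omitting logarithms and nuisance terms. A pilot is a preliminary estimate of $f$.*

| Paper | Output | Robust? | Further structure | Regret |
|---|---|---|---|---|
| Kallus et al. (2022); Si et al. (2023) | In $\Pi$ | Yes | Finite actions | $O(T^{-1/2})$ |
| Ai et al. (2026) | In $\Pi$ | No | | $O(T^{-s/(2s+1)})$ |
| Xu et al. (2026) | In $\Pi$ | Yes | $s=1,2$ | $O(T^{-s/(2s+1)})$ |
| Chai et al. (2026), per period | Any | No | Heterogeneity, pilot, increasing virtual values, $s\ge2$ | $O(T^{-2(s-1)/(2s+1)})$ |
| This paper | In $\Pi$ | Yes | Heterogeneity, known $f$ | $\Omega(T^{-s/(2s+1)})$ |
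| This paper, small radius | Any | Yes | Heterogeneity, pilot | $\Theta(T^{-\beta})$ |
| This paper, worst radius | Any | Yes | Heterogeneity, pilot | $\Theta(T^{-\min\{\beta,1/2\}})$ |

### 1.1 Related Work

**Off-Policy Learning.** Kernel methods for continuous actions are studied by Kallus & Zhou (2018) and Ai et al. (2026). The closest work is Xu et al. (2026), whose valuation model and regret criterion we adopt. Kim & Wang (2026) prove minimax bounds for choosing a single treatment level. Faster rates are known when the outcome has a known functional form in the action (Demirer et al., 2019), or under margin conditions (Luedtke & Chambaz, 2017). We assume neither.

**Contextual Pricing.** Online methods commonly pool observations by the residual $p-\hat f(x)$ (Fan et al., 2024; Chai et al., 2026), and we borrow this device. Our heterogeneity assumption is a case of the feature diversity condition of Chai et al. Fan et al. (2026) and Gong et al. (2026) treat unimodal and multimodal revenue, respectively. These papers compete with the unrestricted optimal price, so their rates do not benefit from a small benchmark class.

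**Aggregation and Rearrangement.** Leaving the class is known to accelerate learning under strongly convex losses. Our selection rule is a penalized variant of the star and midpoint procedures of Audibert (2007), Mendelson (2019), and Kanade et al. (2024). That sorting improves a supermodular objective goes back to Lorentz (1953). Revenue need not be concave in price, so aggregation does not apply directly. Our main step is to find a parametrization that makes revenue strongly concave, in a norm that also controls kernel estimation error.

## 2 Problem Formulation

### 2.1 Offline Contextual Pricing

A buyer has valuation $U+Z$, where $U=f(X)$ and $Z$ is independent of $X$. Write $S(z)=\mathbb P(Z\ge z)$. The log contains $T$ i.i.d. triples $(x_i,p_i,y_i)$. Given $x_i$, the price is drawn independently of the noise from a density $\pi_0(\cdot\mid x_i)$ on $\mathcal P=[p_{\min},1]$, with $p_{\min}>0$. The bit $y_i$ records a purchase. We call $z=p-f(x)$ the *markup*, so a sale occurs with probability $S(z)$.

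Fix $s\ge1$, $L\ge1$, $\kappa>0$ and $0<\underline\rho<\overline\rho<1$.

**Assumption 2.1 (Overlap).** The density $\pi_0$ is known and is at least $1/L$.

**Assumption 2.2 (Heterogeneity).** $U$ takes values in an interval $\mathcal U\subset[-L,L]$, on which it has a density between $1/L$ and $L$.

**Assumption 2.3 (Noise).** On $I=\mathcal P-\mathcal U$ we have $\underline\rho\le1-S\le\overline\rho$, $\|S\|_{C^s}\le L$, and $-S'\ge1/L$ almost everywhere.

With $k=\lceil s\rceil-1$, the $C^s$ norm bounds the derivatives up to order $k$ and the $(s-k)$-Hölder constant of $S^{(k)}$. Thus $s=1$ means a bounded noise density, and $s=2$ a Lipschitz one.

**Assumption 2.4 (Benchmark).** The class $\Pi$ is pointwise separable and has pseudo-dimension at most $d$, where $d\ge1$. Its policies take values in $\mathcal P_0=[p_{\min}+\kappa,1-\kappa]$.

**Assumption 2.5 (Side Information).** The learner has a fixed pilot $\hat f$ such that $\|\hat f-f\|_\infty\le\epsilon$ and $\hat f(X)$ is atomless. It also has $n$ extra i.i.d. contexts, independent of the log.

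Relative to Xu et al. (2026), we add heterogeneity, a lower bound on the noise density, and the buffer $\kappa$. The pilot replaces their outcome regression, as Remark 3.3 explains. Sample splitting supplies $n\asymp T$ extra contexts.

### 2.2 Distributionally Robust Performance

A policy is a measurable map $\pi$ from contexts to $\mathcal P$. Its revenue is $r=\pi(X)\mathbf 1\{U+Z\ge\pi(X)\}$. Let $\mathbf P_0$ be the law of $(X,Z)$, and let $0\le\delta\le\bar\delta<-\log\overline\rho$.

**Definition 2.6.** The robust value and the regret are
$$R_\delta(\pi)=\inf_{\mathrm{KL}(\mathbf P\|\mathbf P_0)\le\delta}\mathbb E_{\mathbf P}[r],\qquad \mathrm{Reg}(\hat\pi)=\sup_{\pi\in\Pi}R_\delta(\pi)-R_\delta(\hat\pi).$$

The constants $c,C$, and those hidden in $\lesssim$, depend only on the model constants $(s,L,\kappa,p_{\min},\underline\rho,\overline\rho,\bar\delta)$, which the learner knows.

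We use $t=1/\alpha$, the reciprocal of the usual dual variable, and define
$$\phi_t(p)=\frac{1-e^{-tp}}t,\qquad V(\pi,t)=\mathbb E\big[\phi_t(\pi(X))S(\pi(X)-U)\big],\qquad H(v,t)=-\frac{\log(1-tv)+\delta}{t}.$$
For $\delta=0$, take $t=0$, $\phi_0(p)=p$ and $H(v,0)=v$.

**Lemma 2.7.** *There is a constant $C_0$ such that, with $\mathcal J=[\sqrt{8\delta},C_0\sqrt\delta]$,*
$$R_\delta(\pi)=\max_{t\in\mathcal J}H(V(\pi,t),t).$$
*The objective is $1$-Lipschitz on $\mathcal J$ and has a unique maximizer $t(\pi)$. This maximizer is a $C$-Lipschitz function of the revenue law in the Wasserstein distance $W_1$.*

## 3 Improper Policy Learning

### 3.1 Sorted Policies

A *profile* $\tau$ is the right-continuous survival function of a bounded distribution of markups. Its *schedule* is
$$z_\tau(\theta)=\inf\{z:\tau(z)\le\theta\}\quad(0\le\theta<1),\qquad z_\tau(1)=z_\tau(1-).$$
The schedule lists the markups in decreasing order.

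Let $F$ and $Q$ be the distribution and quantile functions of $U$. Assigning the markup $z_\tau(\theta)$ to the buyer of rank $\theta=F(U)$ gives the value
$$V^\circ(\tau,t)=\int_0^1\Phi_t(Q(\theta),z_\tau(\theta))\,d\theta,\qquad \Phi_t(u,z)=\phi_t(u+z)S(z).$$

Let $\mathcal T(\varrho)$ consist of the profiles whose prices $Q+z_\tau$ lie in $[p_{\min}+\varrho,1-\varrho]$. This condition is equivalent to
$$F(p_{\min}+\varrho-z)\le\tau(z)\le F(1-\varrho-z)\quad\text{for all }z,$$
so $\mathcal T(\varrho)$ is convex. Put $\mathcal T=\mathcal T(\kappa/2)$. Its markups lie in $I_1=[p_{\min}+\kappa/2,1-\kappa/2]-\mathcal U$. We write $\|\tau\|$ for the $L_2(I_1)$ norm, and set $\|(\tau,t)\|^2=\|\tau\|^2+t^2$.

**Lemma 3.1 (Strong Concavity).** *There are constants $c_1,\delta_0>0$ such that:*

*(i) For every $t\in\mathcal J$, the function $V^\circ(\tau,t)+c_1\|\tau\|^2$ is concave on $\mathcal T$.*

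*(ii) If $\delta\le\delta_0$, then $H(V^\circ(\tau,t),t)+c_1\|(\tau,t)\|^2$ is concave on $\mathcal T\times\mathcal J$.*

This lemma explains the exponent. Averaging two profiles at distance $x$ gains order $x^2$. Comparing them with bandwidth $h$ incurs noise of order $x\sqrt{d/(Th^2)}$ and bias of order $\min\{h^s,xh^{s-1}\}$. After subtracting the gain, the worst loss over $x$ is of order
$$h^\sigma+\frac{d}{Th^2},\qquad \sigma=\max\{s,2s-2\}.$$
Balancing the two terms gives $\beta=\sigma/(\sigma+2)$.

### 3.2 Learning Algorithm

Let $\hat F$ and $\hat Q$ be the empirical distribution and quantile functions of $\hat f$ on the extra contexts. A profile is deployed as the deterministic policy
$$\pi_\tau(x)=\hat f(x)+z_\tau\big(\hat F(\hat f(x))\big),\quad\text{clipped to }\mathcal P.$$

Fix a $C^1$ kernel $K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $K_h=K(\cdot/h)/h$ and
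$$\chi(p)=\operatorname{dist}(p,\mathbb R\setminus\mathcal P),\qquad \hat\nu(z)=\int_0^1\chi(z+\hat Q(\theta))\,d\theta,\qquad \hat z_i=p_i-\hat f(x_i).$$
From one half of the log, estimate demand by
$$\hat S_h(z)=\frac2T\sum_iK_h(z-\hat z_i)\Gamma_i,\qquad \Gamma_i=\frac{\chi(p_i)y_i}{\pi_0(p_i\mid x_i)\hat\nu(\hat z_i)},$$
with $\Gamma_i=0$ if the denominator vanishes. For $a=(\tau,t)$, define
$$\mathcal L_a(G)=\int_0^1\phi_t\big(\hat Q(\theta)+z_\tau(\theta)\big)G(z_\tau(\theta))\,d\theta,\qquad \hat V_h(a)=\mathcal L_a(\hat S_h).$$
We set $H(v,t)=-\infty$ when $tv\ge1$.

Let $\lambda>0$ be a sufficiently small constant. For a finite set $\mathcal A$ and a criterion $\hat J$, the rule $\mathrm{Mid}(\mathcal A,\hat J)$ first finds $a_1\in\arg\max_{\mathcal A}\hat J$. It then returns a maximizer of $\hat J(m)-\lambda\|m-a_1\|^2$ over the midpoints $m=(a_1+a)/2$, $a\in\mathcal A$.

Set $D=d\log T$, $s'=\min\{s,2\}$, $h=(D/T)^{1/(\sigma+2)}$ and $b=(\log T/T)^{1/(s'+2)}$.

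> **Algorithm 1: Sorted Midpoint Pricing**
>
> *Phase 1: Candidates*
>
> 1. Take a minimal $1/T$-net of $\Pi$ in empirical $L_1$ on the extra contexts. Let $\mathcal T_0$ consist of the empirical profiles of $\pi-\hat f$, for $\pi$ in this net.
> 2. Take a minimal $1/T$-net $\mathcal J_0$ of $\mathcal J$. Compute $\hat V_h$ from the first half of the log.
>
> *Phase 2: Selection*
>
> 3. If $\delta\le\delta_0$, compute $(\hat\tau,\hat t)=\mathrm{Mid}\big(\mathcal T_0\times\mathcal J_0,\ H(\hat V_h(\tau,t),t)\big)$ and return $\pi_{\hat\tau}$.
> 4. Otherwise, for each $t\in\mathcal J_0$, compute $(\hat\tau_t,t)=\mathrm{Mid}(\mathcal T_0\times\{t\},\hat V_h)$. Let $\tilde\tau_t=b^{-1}\int_{-b/2}^{b/2}\hat\tau_t(\cdot-y)\,dy$.
> 5. Compute $\hat V_b$ from the second half of the log. Return $\pi_{\tilde\tau_t}$ for the $t$ that maximizes $\mathcal C(t)=H(\hat V_b(\tilde\tau_t,t),t)-\lambda b^2\|\partial_z\tilde\tau_t\|^2$.

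### 3.3 Statistical Performance Guarantee

Let $\epsilon_s=\epsilon^2$ if $s\ge2$, and $\epsilon_s=\epsilon$ otherwise.

**Theorem 3.2.** *Under Assumptions 2.1–2.5, the output of Algorithm 1 satisfies the following with probability at least $1-C/T$.*

*(i) If $\delta\le\delta_0$, then*
$$\mathrm{Reg}(\hat\pi)\lesssim\Big(\frac{d\log T}T\Big)^{\beta}+\epsilon_s+\sqrt{\frac{d\log T}{n}}.$$

*(ii) For every $\delta\le\bar\delta$,*
$$\mathrm{Reg}(\hat\pi)\lesssim\Big(\frac{d\log T}T\Big)^{\beta}+\sqrt{\frac{\log T}T}+\epsilon+\sqrt{\frac{d\log T}{n}}.$$

The last term is absorbed by the first when $s\le2$ and $n\asymp T$. For larger $s$, it is enough to have $T^2$ unlabeled contexts. The constants stay bounded as $\delta\to0$, whereas Theorem 4.4 of Xu et al. (2026) carries a factor $1/\delta$.

**Remark 3.3 (Estimated Nuisances).** Suppose that every demand curve attains a common level $q$ on $\mathcal P$, and normalize $S(0)=q$. Given a demand regression with uniform error $\epsilon$, let $\hat f(x)$ be a price whose fitted demand is within $\epsilon$ of $q$. Then $\|\hat f-f\|_\infty\le2L\epsilon$. Reading the regression at the prices $\hat f(x)+z$ also gives an estimate $\tilde S$ of $S$ with error $O(\epsilon)$.

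The logging density may then be replaced by an independent estimate $\hat\pi_0\ge1/L$ with uniform error $\epsilon_\pi\le1$. Use $y_i-\tilde S(\hat z_i)$ in place of $y_i$, and add $K_h*\tilde S$ to $\hat S_h$. This adds $O(\epsilon\epsilon_\pi)$ to the remainder in (B.4), and hence to both bounds. For $s=2$, $\delta\le\delta_0$ and $n\asymp T$, the regret is therefore $\tilde O(\sqrt{d/T}+\epsilon^2+\epsilon\epsilon_\pi)$.

## 4 Minimax Lower Bounds

A learner may use internal randomness, but it returns a policy in the sense of Section 2.2. In the next theorem it is given $f$, $\pi_0$ and the law of $X$. Put $d_T=T^{(s'-1)/(2s+1)}$.

**Theorem 4.1.** *For every $s\ge1$ and $\bar\delta>0$, the remaining model constants can be chosen so that the following hold for all large $T$. Each supremum is over markets satisfying Assumptions 2.1–2.3, and each class satisfies Assumption 2.4.*

*(a) For every $\delta\in[0,\bar\delta]$, there is a class of two policies against which every proper learner has $\sup\mathbb E\,\mathrm{Reg}\ge cT^{-s/(2s+1)}$.*

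*(b) For every $\delta\in[0,\bar\delta]$ and $1\le d\le d_T$, there is a class of at most $2^d$ policies against which every learner has $\sup\mathbb E\,\mathrm{Reg}\ge c(d/T)^\beta$.*

*(c) For $\delta=\bar\delta$, there is a class of two policies against which every learner has $\sup\mathbb E\,\mathrm{Reg}\ge cT^{-1/2}$. The hard demand curves are analytic on $I$.*

A learner that knows the context law can simulate the extra contexts. Theorems 3.2 and 4.1 therefore give the following.

**Corollary 4.2.** *In the model of Theorem 4.1, let $d\le d_T$. The minimax expected regret for the worst class of pseudo-dimension at most $d$ is $\tilde\Theta((d/T)^\beta)$ for $\delta\le\delta_0$, and $\tilde\Theta((d/T)^\beta+T^{-1/2})$ for $\delta=\bar\delta$.*

For $s<2$, the construction in (b) gives the demand curve many slightly rounded corners, at which optimal markups cluster. These corners produce the exponent $s/(s+2)$. The market in (c) has two competing pricing regimes with different dual variables. Splitting the buyers between them loses a constant amount of robust revenue, so the learner must decide which regime is better.

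## 5 Conclusion

With heterogeneous buyers and an accurate pilot, the kernel exponent $s/(2s+1)$ is optimal for proper learners and improvable by improper ones whenever $s>1$. We have determined the optimal improvement up to logarithms, and shown that KL robustness can cap the exponent at $1/2$.

We do not locate the critical radius, and we do not claim that the dependence on $\epsilon$ or $n$ is optimal. Algorithm 1 enumerates a net of $\Pi$, so its running time can be exponential in $d$.

## A Proof of Results in Section 2

**Proof of Lemma 2.7.** The case $\delta=0$ is immediate. For $\delta>0$, KL duality (Hu & Hong, 2013; Xu et al., 2026, Lemma 2.8) states that
$$R_\delta(\pi)=\sup_{t>0}\ -\frac{\log\mathbb Ee^{-tr}+\delta}t .$$
Since $\mathbb Ee^{-tr}=1-tV(\pi,t)$, the objective is $H(V(\pi,t),t)$. Let $\mathbb E_t$ and $\mathrm{Var}_t$ refer to the law tilted by $e^{-tr}$. The derivative of the objective is $(\delta-k(t))/t^2$, where
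$$k(t)=-t\,\mathbb E_tr-\log\mathbb Ee^{-tr}=\int_0^ty\,\mathrm{Var}_y(r)\,dy. \tag{A.1}$$

The revenue lies in $\{0\}\cup[p_{\min},1]$ and has mass between $\underline\rho$ and $\overline\rho$ at zero. Hence $k$ is strictly increasing, and
$$k(t)\ge-te^{-tp_{\min}}/\underline\rho-\log(\overline\rho+e^{-tp_{\min}}).$$
The right side exceeds $\bar\delta$ at some constant $\bar t$. Thus the maximizer is the unique root of $k(t)=\delta$, and it is at most $\bar t$. On $[0,\bar t]$ we have $c\le\mathrm{Var}_y(r)\le1/4$. The root therefore satisfies $ct^2/2\le\delta\le t^2/8$, so it lies in $\mathcal J$.

For $t\in\mathcal J$, both $\delta$ and $k(t)$ lie in $[0,t^2/8]$. This gives the Lipschitz bound on the objective.

Finally, $\mathrm{Var}_y(r)$ is $C$-Lipschitz in $W_1$, uniformly for $y\le\bar t$. If two laws have roots $t_1\le t_2$, then (A.1) gives $c(t_2^2-t_1^2)\le CW_1t_1^2$. Hence $t_2-t_1\lesssim W_1$. ∎

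The constants in this proof depend only on $\underline\rho,\overline\rho,\bar\delta$ and a lower bound for $p_{\min}$.

We will also use two properties of $H$. The function $H(v,t)+\delta/t$ has bounded derivatives of every fixed order where $t\in\mathcal J$, $|v|\le2$ and $1-tv\ge\underline\rho/2$. At the value of any policy we have $\underline\rho\le1-tv\le1$, and hence
$$1\le\partial_vH\le1/\underline\rho. \tag{A.2}$$

## B Proof of Results in Section 3

Put $\zeta=\sqrt{D/n}$ and $\gamma=h^\sigma+\epsilon_s+\zeta$. Note that $h^\sigma=D/(Th^2)=(D/T)^\beta$. Regret is at most one, so we may assume that $\gamma$ is below any prescribed constant. Then $h,b,\epsilon,\zeta$ are small, and $\gamma\ge1/T$.

For $\theta<1$, we have $z_\tau(\theta)>z$ exactly when $\theta<\tau(z)$. For $g$ uniformly Lipschitz in $z$, Fubini's theorem therefore gives
$$\int_0^1g(\theta,z_\tau(\theta))\,d\theta=\int_0^1g(\theta,\min I_1)\,d\theta+\int_{I_1}\int_0^{\tau(z)}\partial_zg(\theta,z)\,d\theta\,dz. \tag{B.1}$$
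Also, $\partial_u\partial_z\Phi_t=e^{-t(u+z)}(S'-tS)\le-c$ and $1/L\le Q'\le L$. Consequently, almost everywhere,
$$\partial_\theta\big[\partial_z\Phi_t(Q(\theta),z)\big]\le-c. \tag{B.2}$$

**Proof of Lemma 3.1.** Apply (B.1) to $V^\circ$. By (B.2), the inner integral is strongly concave in $\tau(z)$, uniformly in $z$. This proves (i), and also (ii) when $\delta=0$.

For $\delta>0$, let $v$ be the restriction of $V^\circ$ to a segment with velocity $(\dot\tau,\dot t)$. By (B.1), $v'$ is Lipschitz. Cauchy–Schwarz and (B.2) give
$$|v'|\lesssim\|\dot\tau\|+|\dot t|,\qquad v''\le-c\|\dot\tau\|^2+C\|\dot\tau\||\dot t|+C\dot t^2 .$$
On $\mathcal J$ we have (A.2), together with
$$0\le H_{vv}\le Ct\le C\sqrt\delta,\qquad |H_{vt}|\le C,\qquad H_{tt}\le C-2\delta/t^3\le C-c\delta^{-1/2}.$$
By the chain rule and Young's inequality, the second derivative of $H(v,t)$ along the segment is at most
$$-(c-C\sqrt\delta)\|\dot\tau\|^2-(c\delta^{-1/2}-C)\dot t^2 .$$
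This proves (ii) for small $\delta_0$. ∎

Call a function $E$ of $a=(\tau,t)$ *flat* on a set if, throughout that set,
$$|E(a)|\lesssim\sqrt\gamma,\qquad |E(a)-E(a')|\lesssim\gamma+\sqrt\gamma\,\|a-a'\|.$$
A function of size $O(\gamma)$ is flat, and so is a sum of two flat functions. We need two further facts.

- **(F1)** If $g_t$, $\partial_zg_t$ and $\partial_tg_t$ are $O(\sqrt\gamma)$, then $\int_0^1g_t(\theta,z_\tau(\theta))\,d\theta$ is flat. This follows from (B.1) and Cauchy–Schwarz.
- **(F2)** If $E$ is flat, then so is $H(V^\circ+E,t)-H(V^\circ,t)$. Indeed, this difference is $E$ times $\int_0^1H_v(V^\circ+yE,t)\,dy$. The latter factor is bounded, and its increments are $O(\|a-a'\|+|E(a)-E(a')|)$.

**Lemma B.1 (Sorting).** *With probability at least $1-C/T$ over the extra contexts:*

*(i) $\|\hat Q-Q\|_\infty\lesssim\epsilon+\zeta$, $\ \mathcal T_0\subset\mathcal T(3\kappa/4)$, and $\log|\mathcal T_0|\lesssim D$.*

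*(ii) The difference $V(\pi_\tau,t)-V^\circ(\tau,t)$ is flat on $\mathcal T\times\mathcal J$ and is $O(\epsilon+\zeta)$.*

*(iii) For every $\pi\in\Pi$, some $\tau\in\mathcal T_0$ satisfies $V(\pi,t)\le V(\pi_\tau,t)+C\gamma$ for all $t\in\mathcal J$.*

*Proof.* Let $\hat U=\hat f(X)$ have distribution function $F_1$ and quantile function $Q_1$. Then $\Theta=F_1(\hat U)$ is uniform, $\|Q_1-Q\|_\infty\le\epsilon$, and $|\hat U-Q(\Theta)|\le\epsilon$ almost surely. Let $\tau_\pi$ and $\hat\tau_\pi$ be the true and empirical profiles of $\pi-\hat f$.

For fixed $z$, the sets $\{\pi-\hat f>z\}$, $\pi\in\Pi$, have VC dimension at most $d$. The expected uniform deviation of their empirical probabilities is thus at most $C\sqrt{d/n}$ (van der Vaart & Wellner, 1996). Integrate over $z\in I_1$ and apply McDiarmid's inequality. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this gives, with probability at least $1-C/T$,
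$$\sup_{\pi\in\Pi}\|\hat\tau_\pi-\tau_\pi\|_1+\|\hat F-F_1\|_\infty\lesssim\zeta. \tag{B.3}$$
We work on this event.

**Step 1: Part (i).** The empirical quantiles of $\Theta$ are within $C\zeta$ of the identity. Since $Q$ is Lipschitz and $\|Q_1-Q\|_\infty\le\epsilon$, the bound on $\hat Q$ follows.

The profile $\hat\tau_\pi$ lies between the empirical profiles of $\min\mathcal P_0-\hat f$ and $\max\mathcal P_0-\hat f$. Hence $\hat Q+z_{\hat\tau_\pi}\in\mathcal P_0$ almost everywhere, and $\hat\tau_\pi\in\mathcal T(3\kappa/4)$. The same argument with $Q_1$ gives $\tau_\pi\in\mathcal T$.

By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $d$ has an $L_1$ net of radius $1/T$ and size at most $e(d+1)(2eT)^d$. This bounds $|\mathcal T_0|$.

**Step 2: Part (ii).** Define
$$\Psi_t(X,z)=\phi_t(\hat U+z)S(z+\hat U-U),\qquad \bar V(\tau,t)=\mathbb E\,\Psi_t(X,z_\tau(\Theta)).$$
The price $\hat U+z_\tau(\Theta)$ lies in $\mathcal P$, and clipping is a contraction. Since $z_\tau$ is monotone and bounded, (B.3) yields
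$$|V(\pi_\tau,t)-\bar V(\tau,t)|\lesssim\mathbb E\big|z_\tau(\hat F(\hat U))-z_\tau(\Theta)\big|\lesssim\zeta.$$
Next, $\Psi_t(X,z)-\Phi_t(Q(\Theta),z)=O(\epsilon)$. This proves the size bound, and it proves flatness when $s<2$. When $s\ge2$, the derivatives of this difference in $z$ and $t$ are also $O(\epsilon)$. Condition on $\Theta$ and apply (F1).

**Step 3: Part (iii).** Let
$$\xi_z=\mathbf 1\{\pi(X)-\hat U>z\}-\mathbf 1\{\Theta<\tau_\pi(z)\}.$$
This variable has mean zero, and $\xi_z\cdot(\Theta-\tau_\pi(z))\ge0$. Subtracting the constant $\partial_z\Phi_t(Q(\tau_\pi(z)),z)$ and using (B.2) gives
$$\mathbb E\big[\xi_z\,\partial_z\Phi_t(Q(\Theta),z)\big]\le-c\,\mathbb E\big[|\xi_z|\,|\Theta-\tau_\pi(z)|\big]\le-\tfrac c4(\mathbb E|\xi_z|)^2 .$$
The last inequality holds because $|\xi_z|$ is an indicator and $\Theta$ is uniform. If $s\ge2$, it follows that
$$V(\pi,t)-\bar V(\tau_\pi,t)=\int_{I_1}\mathbb E[\xi_z\,\partial_z\Psi_t(X,z)]\,dz\le\int_{I_1}\Big(C\epsilon\,\mathbb E|\xi_z|-\tfrac c4(\mathbb E|\xi_z|)^2\Big)dz\lesssim\epsilon^2 .$$
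If $s<2$, first replace $\Psi_t$ by $\Phi_t(Q(\Theta),\cdot)$ in both values, at cost $O(\epsilon)$. The resulting integral is nonpositive.

By (B.3) and the choice of net, some $\tau\in\mathcal T_0$ has $\|\tau-\tau_\pi\|_1\lesssim\zeta+1/T$. By (B.1), $\bar V$ is Lipschitz in this norm. Step 2 now gives (iii). ∎

From now on, condition on extra contexts that satisfy (B.3). Let $\mathcal A_1$ be the set of midpoints of pairs in $\mathcal T_0\times\mathcal J_0$. It contains $\mathcal T_0\times\mathcal J_0$, and $\log|\mathcal A_1|\lesssim D$.

**Lemma B.2 (Estimation).** *With probability at least $1-C/T$:*

*(i) The difference $\hat V_h-V^\circ$ is flat on $\mathcal A_1$.*

*(ii) For all $t\in\mathcal J_0$, with $N_t=b\|\partial_z\tilde\tau_t\|$,*
$$|\hat V_b(\tilde\tau_t,t)-V^\circ(\tilde\tau_t,t)|\lesssim b^{s'}+\epsilon+\zeta+N_tb^{s'/2}.$$

*Proof.* By Lemma B.1(i) and (F1), the difference $\mathcal L_a(S)-V^\circ(a)$ is flat and is $O(\epsilon+\zeta)$. It remains to bound $\mathcal L_a(\hat S_h-S)$.

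**Step 1: Bias.** Let $I_2$ be the $\kappa/4$-neighborhood of $I_1$, and let $\nu(z)=\mathbb E\chi(z+\hat U)$. For $z\in I_2$, some $u\in\mathcal U$ has $\chi(z+u)\ge\kappa/4$. Assumption 2.2 then gives $\nu(z)\ge c$. Also $|\hat\nu-\nu|\lesssim\zeta$ by (B.3).

Integrating out the logged price shows that $\mathbb E\hat S_h=K_h*\bar S$ on $I_1$, where, on $I_2$,
$$\bar S(z)=\frac{\mathbb E[\chi(z+\hat U)S(z+\hat U-U)]}{\hat\nu(z)}=S(z)+A(z)+O(\zeta), \tag{B.4}$$
$$A(z)=\frac{\mathbb E\big[\chi(z+\hat U)\{S(z+\hat U-U)-S(z)\}\big]}{\nu(z)}.$$
We have $A=O(\epsilon)$ and $K_h*S-S=O(h^s)$. The bias is therefore $O(h^s+\epsilon+\zeta)$, which is $O(\gamma)$ when $s<2$.

When $s\ge2$, the functions $\chi$, $\nu$ and $S'$ are Lipschitz, so $A'=O(\epsilon)$. Moreover $(K_h*S-S)'=O(h^{s-1})$. Both are $O(\sqrt\gamma)$, so (F1) applies. In either case, $\mathcal L_a(\mathbb E\hat S_h-S)$ is flat.

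**Step 2: Noise.** Write $\hat V_h(a)=\frac2T\sum_iw_a(\hat z_i)\Gamma_i$, where $w_a(y)=\mathcal L_a(K_h(\cdot-y))$. The weight $w_a$ is supported in $I_2$ and satisfies
$$\|w_a\|_\infty\lesssim1/h,\qquad \|w_a\|_1\lesssim1,\qquad \|w_a\|_2\lesssim h^{-1/2}.$$
By (B.1), Cauchy–Schwarz, and the bound $\|G\|_\infty\le\|G\|_2+\|G'\|_2$ on $\mathbb R$,
$$|\mathcal L_a(G)-\mathcal L_{a'}(G)|\lesssim\|a-a'\|\,(\|G\|_2+\|G'\|_2).$$
Take $G=K_h*g$ with $\|g\|_2=1$. The left side is then $|\int(w_a-w_{a'})g|$, and $\|G\|_2+\|G'\|_2\lesssim1/h$. Hence
$$\|w_a-w_{a'}\|_2\lesssim\|a-a'\|/h .$$

The variable $\Gamma_i$ is bounded when $\hat z_i\in I_2$. For $w$ supported in $I_2$, overlap gives $\mathbb E[w(\hat z_i)^2\Gamma_i^2]\lesssim\|w\|_2^2$. Apply Bernstein's inequality and a union bound to all $w_a$ and $w_a-w_{a'}$ with $a,a'\in\mathcal A_1$. Every centered average is then at most
$$C\|w\|_2\sqrt{D/T}+CD/(Th)$$
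in absolute value. Since $D/(Th^2)\le\gamma$, this proves (i).

**Step 3: Part (ii).** Condition on the first half of the log. The profiles $\tilde\tau_t$ are then fixed members of $\mathcal T$. Repeat Steps 1 and 2 with bandwidth $b$. The markup law of $\tilde\tau_t$ has density $-\partial_z\tilde\tau_t$, so Young's convolution inequality gives $\|w_a\|_2\lesssim N_t/b$. There are $O(T)$ values of $t$. The error is therefore at most a constant times
$$b^s+\epsilon+\zeta+\frac{N_t}b\sqrt{\frac{\log T}T}+\frac{\log T}{Tb}.$$
Now use $\log T/(Tb^2)=b^{s'}$. ∎

**Lemma B.3 (Midpoint Rule).** *Suppose that $J^\circ+c_1\|\cdot\|^2$ is concave on the convex hull of a finite set $\mathcal A$. Suppose also that $J-J^\circ$ and $\hat J-J^\circ$ are flat on the midpoints of $\mathcal A$. If $0<\lambda\le c_1/2$ is constant, then $\hat a=\mathrm{Mid}(\mathcal A,\hat J)$ satisfies $J(\hat a)\ge\max_{\mathcal A}J-C\gamma$.*

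*Proof.* Fix $a\in\mathcal A$. Put $m=(a_1+a)/2$, $x=\|a-a_1\|$ and $y=\|\hat a-a_1\|$. Concavity, flatness and $\hat J(a_1)\ge\hat J(a)$ give
$$\hat J(m)\ge\hat J(a)+c_1x^2/4-C(\gamma+\sqrt\gamma\,x).$$
By the definition of the rule, $\hat J(\hat a)\ge\hat J(m)+\lambda y^2-\lambda x^2/4$. Since $J-\hat J$ is flat and $\|\hat a-a\|\le x+y$, we obtain
$$J(\hat a)-J(a)\ge\lambda y^2+c_1x^2/8-C\gamma-C\sqrt\gamma\,(x+y)\ge-C'\gamma.\qquad∎$$

**Lemma B.4 (Smoothing).** *For every $t\in\mathcal J_0$,*
$$V^\circ(\tilde\tau_t,t)\ge V^\circ(\hat\tau_t,t)+c_1N_t^2/32-Cb^{s'}.$$

*Proof.* Write $\tau=\hat\tau_t$, and let $y,y'$ be independent and uniform on $[-b/2,b/2]$. The shifted profile $\tau(\cdot-y)$ belongs to $\mathcal T$ and has schedule $z_\tau+y$. Since $\mathbb Ey=0$ and $\Phi_t(u,\cdot)$ is bounded in $C^{s'}$,
$$\mathbb EV^\circ(\tau(\cdot-y),t)\ge V^\circ(\tau,t)-Cb^{s'}.$$
For $x\ge0$, let $N(x)=\|\tau(\cdot-x)-\tau\|_{L_2(\mathbb R)}$, so that $N(b)=N_t$. By Lemma 3.1(i) and Jensen's inequality,
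$$V^\circ(\tilde\tau_t,t)-\mathbb EV^\circ(\tau(\cdot-y),t)\ge c_1\mathbb E\|\tau(\cdot-y)-\tilde\tau_t\|^2=\tfrac{c_1}2\,\mathbb EN(|y-y'|)^2 .$$
The function $N$ is subadditive, and it is nondecreasing because $\tau$ is monotone. With probability $1/4$ we have $|y-y'|\ge b/2$, and then $N(|y-y'|)\ge N(b)/2$. ∎

**Proof of Theorem 3.2.** Put $J(\tau,t)=H(V(\pi_\tau,t),t)$ and $J^\circ(\tau,t)=H(V^\circ(\tau,t),t)$. Then $J(\tau,t)\le R_\delta(\pi_\tau)$. Fix $\pi\in\Pi$. By Lemma 2.7, Lemma B.1(iii) and (A.2), some $(\tau,t)\in\mathcal T_0\times\mathcal J_0$ satisfies
$$J(\tau,t)\ge R_\delta(\pi)-C\gamma. \tag{B.5}$$

**Case 1: $\delta\le\delta_0$.** Lemmas B.1(ii) and B.2(i), together with (F2), give the flatness required by Lemma B.3. Lemma 3.1(ii) gives the concavity. Hence
$$R_\delta(\hat\pi)\ge J(\hat\tau,\hat t)\ge R_\delta(\pi)-C\gamma .$$
This proves (i), and also (ii) in this case.

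**Case 2: $\delta>\delta_0$.** Let $\gamma'=\gamma+\epsilon+b^{s'}$. Fix the $t$ of (B.5), and apply Lemma B.3 to the functions $V(\pi_\tau,t)$, $V^\circ$ and $\hat V_h$, using Lemma 3.1(i). Together with Lemma B.1(ii) and (A.2), this gives
$$J^\circ(\hat\tau_t,t)\ge R_\delta(\pi)-C\gamma'.$$
Lemma B.2(ii) and Young's inequality give, for every $t'\in\mathcal J_0$,
$$J^\circ(\tilde\tau_{t'},t')-2\lambda N_{t'}^2-C\gamma'\ \le\ \mathcal C(t')\ \le\ J^\circ(\tilde\tau_{t'},t')+C\gamma'.$$
Take $\lambda\le c_1/64$. By Lemma B.4 and (A.2), the left inequality implies $\mathcal C(t)\ge R_\delta(\pi)-C\gamma'$. By Lemma B.1(ii), the right inequality implies $R_\delta(\hat\pi)\ge\max\mathcal C-C\gamma'$. Finally, $b^{s'}\le h^\sigma+\sqrt{\log T/T}$, which proves (ii). ∎

## C Proof of Results in Section 4

We use the methods of Le Cam and Assouad (Tsybakov, 2009) in the following form, which follows from Pinsker's inequality. If two laws of the log have KL divergence at most $1/2$, and $A,A'\ge0$ are statistics with $A+A'\ge a$, then
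$$\mathbb EA+\mathbb E'A'\ge a/2. \tag{C.1}$$

**Common construction.** Choose $q$ and the bounds on the no-purchase probability so that $0<\underline\rho<1-q<\overline\rho<e^{-\bar\delta}$. Let $t_*$ be the maximizer in Lemma 2.7 for a Bernoulli$(q)$ revenue. Put $\ell=q\phi_{t_*}'(1)/\phi_{t_*}(1)$. Then $\ell\asymp1$, uniformly in $\delta\le\bar\delta$.

We choose $M\ge4$ large, then $\kappa$ small, then $c_0$ small, and finally $L$ large. Set
$$\mathcal P=[1-8\kappa,1],\qquad p_0=1-4\kappa,\qquad X\sim\mathrm{Unif}[p_0-\kappa,p_0+\kappa],\qquad f(x)=x,$$
and log prices uniformly. Then $I=[-5\kappa,5\kappa]$ and $\mathcal P_0=[p_0-3\kappa,p_0+3\kappa]$. The logs generated by two admissible demand curves $S_1,S_2$ have KL divergence at most $CT\int_I(S_1-S_2)^2$. We specify demand curves on $I$ only. Each extends to a survival function on $\mathbb R$.

All curves in parts (a) and (b) satisfy
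$$|S(0)-q|\le\kappa,\qquad |S'(z)+\ell+Mz|\le M\kappa/4. \tag{C.2}$$
When $M\kappa$ is small, (C.2) gives $\ell/2\le-S'\le2\ell$ and $S=q+O(\kappa)$. Every policy then has a revenue law within $O(\kappa)$ of Bernoulli$(q)$ in $W_1$. By Lemma 2.7, its dual maximizer lies in $\mathcal J_*=\{t\in\mathcal J:|t-t_*|\le C\kappa\}$. For $t\in\mathcal J_*$ and $u+z\in\mathcal P$, the definition of $\ell$ gives
$$\partial_z\Phi_t(u,z)=\phi_t(u+z)\,(S'(z)+\ell)+O(\kappa). \tag{C.3}$$
The constants in these consequences of (C.2) do not depend on $M$ or $\kappa$. For large $M$, the derivative (C.3) is therefore positive at $z=-\kappa$ and negative at $z=\kappa$.

**Proof of Theorem 4.1(a).** Start from $S(z)=q-\ell z-Mz^2/2$. Integrating (C.3) gives $\Phi_t(u,\pm\kappa)<\Phi_t(u,0)$ for $t\in\mathcal J_*$, when $M$ is large. Hence $R_\delta(f\pm\kappa)<R_\delta(f)$. By continuity, there are $z_1,z_2\in[-\kappa,\kappa]$ with $z_2-z_1\ge\kappa$ and $R_\delta(f+z_1)=R_\delta(f+z_2)$. Take $\Pi=\{f+z_1,f+z_2\}$.

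Let $h=T^{-1/(2s+1)}$, and let $\psi_0$ be a smooth, compactly supported function with $\psi_0(0)=1$. Consider the curves $S\pm c_0h^s\psi_0((\cdot-z_1)/h)$. They satisfy Assumption 2.3, and their logs have KL divergence at most $Cc_0^2\le1/2$.

For large $T$, the perturbation leaves the value of $f+z_2$ unchanged. By (A.2), it moves the value of $f+z_1$ by at least $ch^s$, in the direction of its sign. Each member of $\Pi$ thus has regret at least $ch^s$ in one of the two markets. Apply (C.1). ∎

**Proof of Theorem 4.1(b).**

**Step 1: The demand curves.** Set $h=c_0(d/T)^{1/(\sigma+2)}$. Let $m=h$ if $s\ge2$, and $m=c_0h^{s-1}$ if $s<2$. Put $\Lambda=m/h$. Since $d\le d_T$, we have $h\le c_0T^{-1/(2s+1)}$ and $dm\le c_0$. Also $\Lambda\ge1$ for large $T$. Define
$$G(z)=\frac12+\frac\Lambda2\sum_{k\in\mathbb Z}\mathbf 1\{|z-km|<h/2\}.$$
This function has period $m$ and mean one. Let $S_0(0)=q$, $S_0'(0)=-\ell$ and $S_0''=-MG$.

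Choose a smooth $\psi$ supported in $(-1/2,1/2)$, with $|\psi|,|\psi'|,|\psi''|\le1$ and $\psi'\ge c$ on $[-1/4,1/4]$. For $\omega\in\{-1,1\}^{\mathbb Z/d\mathbb Z}$, let
$$S_\omega(z)=S_0(z)+c_0h^s\sum_k\omega_{k\bmod d}\,\psi\Big(\frac{z-km}h\Big).$$
The added term has first derivative at most $m$ and second derivative at most $2G$ in absolute value. Hence
$$|S_\omega'+\ell+Mz|\le Mm,\qquad MG/2\le-S_\omega''\le2MG,$$
and the same bounds hold for $S_0$. In particular, (C.2) holds for small $c_0$.

The added term is bounded in $C^s$, because the bumps have disjoint supports. For $s\ge2$, the curve $S_0$ is quadratic. For $1<s<2$ and $x=|z-z'|$,
$$|S_0'(z)-S_0'(z')|\le M\big(x+m\min\{1,x/h\}\big)\le2Mx^{s-1}.$$
For $s=1$, the slope bound suffices. Thus Assumption 2.3 holds.

**Step 2: The benchmark.** Write $\Phi^\omega$ and $\Phi^0$ for the objectives under $S_\omega$ and $S_0$. At feasible prices, all three terms of
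$$\partial_z^2\Phi_t=\phi_t''S+2\phi_t'S'+\phi_tS''$$
are nonpositive, and $-\partial_z^2\Phi_t\asymp G$. By (C.3), each of these objectives has a unique maximizing markup in $(-\kappa,\kappa)$ for $t\in\mathcal J_*$.

Choose $t\in\mathcal J_*$ to maximize $H(\mathbb E\max_z\Phi_t^\omega(X,z),t)$, and let $\pi_\omega$ charge the corresponding optimal markups. By Lemma 2.7, $\pi_\omega$ maximizes $R_\delta$ over all policies under $S_\omega$. Its prices lie in $\mathcal P_0$. The class $\Pi=\{\pi_\omega\}$ has at most $2^d$ members, so its pseudo-dimension is at most $d$.

Fix an output $\hat\pi$, and put $\hat z(u)=\hat\pi(u)-u$. Let $t_\omega$ and $t_0$ be its dual maximizers under $S_\omega$ and $S_0$. Lemma 2.7 gives $|t_\omega-t_0|\lesssim h^s$. By (A.2),
$$\mathrm{Reg}_\omega(\hat\pi)\ge\mathbb E_X\Big[\max_z\Phi^\omega_{t_\omega}(X,z)-\Phi^\omega_{t_\omega}(X,\hat z(X))\Big]. \tag{C.4}$$

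**Step 3: The buyers affected by each sign.** Let $z_0(u)$ maximize $\Phi^0_{t_0}(u,\cdot)$. We have $-\partial_u\partial_z\Phi^0\asymp1$ and $-\partial_z^2\Phi^0\asymp G$, with constants independent of $c_0$. Hence $z_0$ is continuous and strictly decreasing, and its inverse satisfies $|du/dz_0|\asymp G(z_0)$ almost everywhere.

As $u$ varies, crossing one period of $G$ therefore takes a $u$-interval of length at most $Cm$. Crossing the set $\{|z-km|\le h/4\}$ takes length at least $cm$. The range of $z_0$ thus contains at least $c/m-2$ consecutive periods. Since $dm\le c_0$ is small, each of the disjoint sets
$$A_j=\{u:\ |z_0(u)-km|\le h/4\text{ for some }k\equiv j\!\!\pmod d\}$$
has probability at least $c/d$. These sets and the function $z_0$ are determined by $\hat\pi$ alone.

**Step 4: The loss from a wrong sign.** For $u\in A_j$, use $\partial_z\Phi^0_{t_0}(u,z_0(u))=0$ and $|t_\omega-t_0|\lesssim h^s$. For large $T$ this gives
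$$\omega_j\,\partial_z\Phi^\omega_{t_\omega}(u,z_0(u))\ge cc_0h^{s-1}-Ch^s\gtrsim h^{s-1}.$$
The curvature is at most $C\Lambda$ and the maximizer is interior. The maximum therefore exceeds the value at $z_0(u)$ by at least $ch^{2s-2}/\Lambda\ge ch^\sigma$. By concavity, the loss is at least as large at every markup $z$ with $\omega_j(z-z_0(u))\le0$. Thus (C.4) gives
$$\mathrm{Reg}_\omega(\hat\pi)\gtrsim h^\sigma\sum_jE_j(\omega_j),\qquad E_j(\pm1)=\mathbb P_X\big(X\in A_j,\ \pm(\hat z(X)-z_0(X))\le0\big).$$
By Step 3, $E_j(1)+E_j(-1)\ge c/d$.

**Step 5: Testing.** Flipping $\omega_j$ changes at most $C/(md)$ bumps in $I$. The KL divergence between the two logs is at most
$$CT\,\frac{c_0^2h^{2s+1}}{md}\le Cc_0\,\frac{Th^{\sigma+2}}d\le Cc_0\le\frac12 ,$$
where $C$ does not depend on $c_0$. Average over $\omega$ and apply (C.1) to each coordinate. The average expected regret is at least $ch^\sigma\gtrsim(d/T)^\beta$. ∎

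**Proof of Theorem 4.1(c).**

**Step 1: Two optima with different dual variables.** Let $\delta=\bar\delta$, and let $B(q')$ be the robust value of a Bernoulli$(q')$ revenue. For $q'$ near $q$, it is the root in $(0,q')$ of $\mathrm{KL}(\mathrm{Ber}(B)\|\mathrm{Ber}(q'))=\delta$. By the implicit function theorem, $B$ is analytic there and $B'>0$. A single price $p$ that sells with probability $q'$ has robust value $pB(q')$.

Put $v=p_0B(q)$ and $p_\pm=p_0\pm\kappa$. Keep $f$, the price interval and the logging policy, but now take
$$X\sim\mathrm{Unif}[p_0-\kappa',p_0+\kappa'],\qquad S^{(y)}(z)=B^{-1}\Big(\frac v{p_0+z}\Big)-(z^2-\kappa^2)^2+yz .$$
For small $\kappa$ and $|y|$, and fixed $0<\kappa'\le\kappa$, Assumptions 2.1–2.3 hold once $L$ is large. Write $R^{(y)}$ for the robust value in this market.

By construction and Lemma 2.7,
$$H\big(\phi_t(p)S^{(0)}(p-p_0),t\big)\le v\qquad(p\in\mathcal P,\ t\in\mathcal J), \tag{C.5}$$
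with equality at exactly two pairs $(p_\pm,t_\pm)$. At either pair, $W=\mathbb Ee^{-tr}$ equals $e^{-tv-\delta}$. Also $k(t)=\delta$, so (A.1) gives
$$v=\mathbb E_tr=\frac{1-W}W\cdot\frac p{e^{tp}-1}.$$
The last factor is strictly decreasing in $p$. Hence $t$ determines $p$, and $t_+\ne t_-$.

**Step 2: Good policies must choose.** We claim that for every $\varepsilon>0$ there is $\eta\in(0,\varepsilon)$ with the following property. If $|y|,\kappa'\le\eta$ and $R^{(y)}(\pi)\ge v-\eta$, then for one of the two signs
$$\mathbb E|\pi(X)-p_\pm|+|t(\pi)-t_\pm|\le\varepsilon. \tag{C.6}$$
Otherwise, take counterexamples with $\eta\to0$. Along a subsequence, the price laws converge weakly to some $\mu$, and the dual maximizers converge to some $t$. In the limit,
$$H\Big(\int\phi_t(p)S^{(0)}(p-p_0)\,d\mu(p),\ t\Big)\ge v.$$
Since $H$ is strictly increasing in its first argument, equality holds in (C.5) for $\mu$-almost every $p$. Because $t_+\ne t_-$, the law $\mu$ is a point mass at one of $p_\pm$, and $t$ is the matching dual variable. This contradicts the failure of (C.6).

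Say that $\pi$ has *type* $\pm$ if $\mathbb E|\pi(X)-p_\pm|\le\varepsilon$. By continuity, we can fix $\varepsilon$ so small that the following hold whenever $|y|,\kappa'\le\varepsilon$.

- The two types are disjoint.
- A policy of type $\pm$ satisfies $\pm\mathbb E[\phi_t(\pi(X))(\pi(X)-X)]\ge c$ for all $t\in\mathcal J$.
- If $|t-t_\pm|\le\varepsilon$, then at every context the price $p_\pm$ gives a larger $\Phi_t$ than every price outside $\mathcal P_0$.

**Step 3: An exact tie.** Let $R_\pm(y)$ be the supremum of $R^{(y)}$ over policies of type $\pm$. Both functions are Lipschitz. By the second property and (A.2), $R_+$ increases and $R_-$ decreases at rate at least $c$. Moreover $R_\pm(0)=v+O(\kappa')$, by (C.5) and the constant policies $p_\pm$. These constants do not depend on $\kappa'$.

Hence there is $y_0=O(\kappa')$ at which $R_+(y_0)=R_-(y_0)$. Their common value is $v_0=v+O(\kappa')$. Fix $\kappa'$ so small that $\kappa'$, $|y_0|$ and $|v_0-v|$ are below $\eta/2$.

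**Step 4: Testing.** Let $y_\pm=y_0\pm c'T^{-1/2}$, with $c'$ small enough that the two logs have KL divergence at most $1/2$. Under $y_\pm$, we have $R_\pm(y_\pm)\ge v_0+cT^{-1/2}$. Every policy that is not of type $\pm$ has value at most $v_0$. For the opposite type this follows from Step 3, and for policies of neither type it follows from Step 2.

Choose $\pi_\pm$ of type $\pm$ with value at least $R_\pm(y_\pm)-1/T$ under $y_\pm$. By (C.6) and the third property, replacing its prices outside $\mathcal P_0$ by $p_\pm$ does not lower this value. Make that replacement, and let $\Pi=\{\pi_+,\pi_-\}$.

Under $y_\pm$, every output satisfies
$$\mathrm{Reg}(\hat\pi)+1/T\ \ge\ cT^{-1/2}\,\mathbf 1\{\hat\pi\text{ is not of type }\pm\}.$$
No output has both types. By (C.1), the expected regret is at least a constant times $T^{-1/2}$ in one of the two markets, for all large $T$. ∎
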